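# Target-by-Target Lower and Upper Bounds for Learning *k*-Reversible Languages with Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Knuutila identify a $k$-reversible language of index $n$ over $l\ge2$ letters with about $nl^{k+1}$ correction queries. We determine how far this can be improved by deterministic learners that know $k$ and the alphabet, but not the size of the target. We define an explicit number $\mu(L)$ and give one learner, polynomial for fixed $k$, that asks exactly $\mu(L)$ queries on every target $L$. No deterministic learner for the class asks fewer on any single target, unless every string is a suffix, but not every string is a prefix, of a word of $L$. In that case at least $\frac{l}{l+1}\mu(L)$ queries are needed, and some exception is unavoidable. The worst-case complexity is therefore $(l-1)nl^k+O(l^k)$. For bounded-error randomized learners, a second number $\beta(L)$ gives the expected complexity of each nonempty target up to a factor polynomial in $n$, $k$ and $l$. On some targets, randomization saves a factor exponential in $k$.

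**Key words:** Correction queries, $k$-reversible languages, lower bounds, instance optimality, randomized learning.

## 1 Introduction

Once a class of languages is known to be learnable, one would like to know how much of the teacher's attention the task requires. In Angluin's query model [2] this has a precise meaning, since the questions can be counted.

Correction queries (CQs) were proposed by Becerra-Bonache, Dediu and Tîrnăucă [4]. The learner submits a string, and the teacher supplies its least completion to a word of the target. Tîrnăucă and Kobayashi [14] characterized the indexable classes that can be identified from such queries alone. Tîrnăucă and Knuutila [13] then gave efficient learners for pattern languages and for Angluin's $k$-reversible languages [1]. For the latter they fill in an observation table containing $nl^{k+1}+O(l^k)$ distinct queries.

Later, Mitrana and Tîrnăucă [10] obtained tight bounds for the algorithm of [4], which also uses equivalence queries. Their bounds concern that algorithm only. Lower bounds against all learners are known for general automata with membership or output queries and equivalence queries [3, 8]. We know of no earlier lower bound matching the $k$-reversible learner of [13], even in the worst case.

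We prove a lower bound for each target separately. It holds even for a learner designed with that target in mind, provided that the learner is deterministic and correct on the whole class. Outside an explicitly described family of targets, a single algorithm meets all these bounds exactly, without one extra query. We also show that determinism matters, and we find the parameter that governs randomized learning up to polynomial factors.

Section 2 fixes the notation. Section 3 defines $\mu(L)$ and presents the algorithm. Section 4 proves the lower bound. Section 5 compares deterministic and randomized learners, and Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $\Sigma$ is an ordered alphabet with $l\ge2$ letters, $k\ge0$ is an integer, and $\lambda$ is the empty string. We write $s=(l^k-1)/(l-1)$ for the number of strings shorter than $k$. Strings are ordered by length, with ties broken lexicographically.

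The elements of $\mathit{Tail}_L(u)=\{w\mid uw\in L\}$ are the *tails* of $u$. We call $u$ *live* if it has a tail, and *dead* otherwise. The *index* of a regular language is the size of its minimal complete deterministic finite automaton (DFA), and $n$ denotes the index of the target. Other DFAs may be partial. We write $x\cdot a$ for the successor of a state $x$ under a letter $a$. The tails of a state are the strings accepted from it.

The *window* $\sigma(u)$ is the suffix of $u$ of length $\min\{|u|,k\}$. Note that $\sigma(ua)=\sigma(\sigma(u)a)$.

### 2.1 Query Learning

The answer $C_L(u)$ to the CQ $u$ is the least tail of $u$ if $u$ is live, and a special symbol $\theta$ otherwise. Since $u\in L$ exactly when $C_L(u)=\lambda$, a CQ also answers a membership query.

A *deterministic learner* for a class halts on every target in the class and outputs a description of it. A *randomized learner with error $\delta$* does so with probability at least $1-\delta$ on every target. Learners know $\Sigma$ and $k$, but no bound on $n$. Our lower bounds restrict neither their running time nor the length of their queries.

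A set $U$ of strings *specifies* $L$ if no other language $L'$ of the class has $C_{L'}(u)=C_L(u)$ for all $u\in U$. This is the analogue for CQs of a teaching set [7]. The queries that a deterministic learner asks on $L$ must specify $L$, since otherwise it would give the same output on two targets.

## 3 Learning *k*-Reversible Languages with $\mu(L)$ CQs

We denote the class of $k$-reversible languages by *k-Rev*, and use it through the following characterization. The class contains the empty language.

**Theorem 1 (Angluin [1]).** *A regular language $L$ belongs to k-Rev if and only if $u_1vw,u_2vw\in L$ and $|v|=k$ always imply $\mathit{Tail}_L(u_1v)=\mathit{Tail}_L(u_2v)$.*

A window shorter than $k$ is the whole string, so the condition can be restated as follows.

> $(*)$ Two strings with the same window and a common tail have the same set of tails.

The *window automaton* $G_L$ of a nonempty regular language $L$ has the states
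$$\langle u\rangle=(\sigma(u),\mathit{Tail}_L(u)),\qquad u\text{ live}.$$
Its initial state is $\langle\lambda\rangle$, the state $\langle u\rangle$ is final when $u\in L$, and $\langle u\rangle\cdot a=\langle ua\rangle$ when $ua$ is live. It accepts $L$. Pairs of this kind already underlie the characteristic samples of [1].

For $x=\langle u\rangle$ put $\sigma(x)=\sigma(u)$ and $C_L(x)=C_L(u)$, and let $t_x$ be the least string leading to $x$. The state is *long* if $|\sigma(x)|=k$, and *short* otherwise. There are at most $nl^k$ long states and at most $s$ short ones. An *exit* is a pair $(x,a)$ for which $x\cdot a$ is undefined. The run of a dead string stops at exactly one exit, and we say that the string *takes* that exit.

Let $N$, $E$, $F$ and $X$ count the states, transitions, final states and exits of $G_L$. Then $E+X=lN$. Define
$$\mu(L)=(l-1)N+F+1,\qquad \rho(L)=E-N+F+1,$$
so that
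$$\mu(L)=\rho(L)+X. \tag{1}$$
We also set $\mu(\emptyset)=1$.

**Proposition 1.** *Let $L$ be a nonempty $k$-reversible language. A state $x$ of $G_L$ is determined by its* key *$(\sigma(x),C_L(x))$. Moreover:*

- *(R1) distinct final states have distinct windows;*
- *(R2) if $\sigma(x)=\sigma(x')$ and $x\cdot a$, $x'\cdot a$ are defined and equal, then $x=x'$.*

*Proof.* Each assertion concerns two states with the same window and a common tail. Such states coincide by $(*)$. □

A transition $x\cdot a=y$ from a long state satisfies $\sigma(x)a=b\,\sigma(y)$ for exactly one letter $b$. We then call $x$ a *$b$-predecessor* of $y$. By (R2), there is at most one such transition for each $y$ and $b$. Let $d(y)$ count the transitions entering $y$ from long states. Then $d(y)\le l$, with equality exactly when $y$ has a $b$-predecessor for every $b$. Successors of long states are long, so
$$\sum_{y\text{ long}}(l-d(y))=\text{the number of exits at long states}. \tag{2}$$

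### 3.1 The Algorithm

The algorithm explores $G_L$, naming states by their keys. It also uses the observation, which goes back to [4], that a correction answers further queries for free: if $C_L(u)=ac'$, then $C_L(ua)=c'$.

**Algorithm 1.** Deterministic learning of *k-Rev*

```
 1: ask λ; if the answer is θ, output the empty language and halt
 2: create and enqueue the initial state (λ, C_L(λ)), with representative λ
 3: while the queue is not empty do
 4:    dequeue a state x = (v, c); let u be its representative
 5:    if c = λ then make x final
 6:    for each letter a do
 7:       if c = ac' for some c' then z := c' else z := answer to the CQ ua
 8:       if z ≠ θ then
 9:          y := (σ(ua), z); set x·a := y
10:          if y is new then create and enqueue it, with representative ua
11: output the automaton
```

### 3.2 Correctness and Termination

Line 7 always computes $C_L(ua)$. Hence each state created is the key of $\langle u\rangle$, where $u$ is its representative. By Proposition 1, two keys agree exactly when the corresponding states of $G_L$ agree. The algorithm is therefore a breadth-first search of $G_L$. It processes each state once and outputs a copy of $G_L$.

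### 3.3 Time Analysis and Query Complexity

**Theorem 2.** *Algorithm 1 learns every $L$ in k-Rev with exactly $\mu(L)$ CQs, in time polynomial in $n$ and $l^{k+1}$.*

*Proof.* After the first query, a final state costs $l$ queries and any other state costs $l-1$. The total is $1+lF+(l-1)(N-F)=\mu(L)$. Representatives and corrections are shorter than $N$, and $N\le nl^k+s$. □

## 4 The Lower Bound

A long query can pass through many transitions, so one might hope to verify many of them at once. We show that a deterministic learner gains nothing in this way.

Call $L$ *exceptional* if every string is a suffix of a word of $L$, but some string is dead.

**Theorem 3.** *Consider any deterministic learner for k-Rev and any target $L$ in k-Rev.*

1. *If $L$ is not exceptional, or if $k=0$, the learner asks at least $\mu(L)$ CQs on $L$.*
2. *In every case, it asks at least $\frac{l}{l+1}\mu(L)$ CQs on $L$.*

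The empty target clearly needs one query, so assume $L\neq\emptyset$. The two terms of (1) will account for the live queries and the dead queries, respectively.

### 4.1 Live Queries

The number $\rho(L)$ is a cycle rank. The same kind of count gives McCabe's number of independent paths through a program [9] and the rank of a subgroup of a free group represented by a graph [12].

Let $g$ assign an element of the field $\mathbb F_2$ to each transition and each final state of $G_L$. For $w\in L$, let $g(w)$ be the sum of the values of the transitions on its run, with multiplicity, plus the value of its last state. Put
$$L_g=\{w\in L\mid g(w)=0\}.$$

**Lemma 1.** *The language $L_g$ is $k$-reversible. If $u$ is dead for $L$, or if $uC_L(u)\in L_g$, then $C_{L_g}(u)=C_L(u)$.*

*Proof.* Adding a parity bit to $G_L$ shows that $L_g$ is regular. Suppose $\sigma(u)=\sigma(u')$ and $uw,u'w\in L_g$. By $(*)$ for $L$, the strings $u$ and $u'$ lead to the same state of $G_L$. Thus $w$ contributes the same amount to $g(uw)$ and $g(u'w)$. Both totals are zero, so the sums along $u$ and $u'$ agree. Hence $u$ and $u'$ have the same tails in $L_g$, which proves $(*)$ for $L_g$.

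The second assertion follows from $L_g\subseteq L$. □

**Lemma 2.** *A set that specifies $L$ contains at least $\rho(L)$ live strings.*

*Proof.* The strings $t_x$ form a prefix-closed set, so their runs use a spanning tree of $N-1$ transitions. The assignments that vanish on this tree form a vector space of dimension $E+F-(N-1)=\rho(L)$.

Each live string $u$ of the set gives one homogeneous linear equation $g(uC_L(u))=0$. If there are fewer than $\rho(L)$ of them, the space contains a nonzero solution $g$. By Lemma 1, $L_g$ is in *k-Rev* and agrees with $L$ on all queries of the set. We obtain a contradiction by showing $L_g\ne L$.

If $g$ is nonzero on a final state $x$, then $g(t_x)=1$. Otherwise it is nonzero on a transition $x\cdot a=y$. For $c=C_L(y)$, the words $t_xac$ and $t_yc$ both belong to $L$ and have different values. In either case, some word of $L$ is missing from $L_g$. □

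### 4.2 Dead Queries

Call $G_L$ *full* if every string in $\Sigma^k$ is the window of a final state and $d(y)=l$ for every long state $y$.

**Lemma 3.** *Suppose $G_L$ is not full. For each exit $e$ there is a $k$-reversible language $L_e\ne L$ such that $C_{L_e}(u)=C_L(u)$ for every $u$ that does not take $e$.*

*Proof.* Let $e=(x,a)$. At least one of the following extensions of $G_L$ is possible.

1) If $v\in\Sigma^k$ is not the window of a final state, attach to $x$ a path of new states labelled $a^{N+1}v$. Make its last state final.

2) If a long state $y$ has no $b$-predecessor, add a path from $x$ to $y$ labelled $a^{N+1}b\,\sigma(y)$. Its inner states are new and not final.

Perform one extension, and let $L_e$ be the language accepted. Assign windows to the new states by the rule $\sigma(z\cdot c)=\sigma(\sigma(z)c)$. This rule then holds for all transitions, including the last one in case 2. So every string has the same window as the state to which it leads.

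Property (R1) is preserved, by the choice of $v$ in case 1. Each new state has only one incoming transition, so (R2) could fail only at $y$ in case 2. A failure there would give $y$ an old $b$-predecessor. Thus (R2) is preserved too.

Now take two states with the same window and a common tail $w$. Their runs on $w$ have equal windows at every step. They end in the same state by (R1), and applying (R2) backwards shows that they start in the same state. Therefore $L_e$ satisfies $(*)$.

We have $L_e\ne L$ because $t_xa$ has become live. A string that takes another exit is still dead. A string that is live for $L$ keeps its old run and its old tails. Each of its new tails traverses the added path and so has length greater than $N$. Its old correction is shorter than $N$, and hence remains its correction. □

**Lemma 4.** *Suppose $G_L$ is full. Then every string is a suffix of a word of $L$. Also $X<l^k\le F$ and $(l+1)X\le\mu(L)$.*

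*Proof.* We claim that each $z$ with $|z|\ge k$ has the form $\sigma(y)w$, where $y$ is long and $w$ is a tail of $y$. For $|z|=k$, take the final state with window $z$. If $z=\sigma(y)w$ and $x\cdot a=y$ is the transition from the $b$-predecessor of $y$, then $bz=\sigma(x)aw$. The claim follows by induction. Such a string $z$ is a suffix of $t_yw\in L$, which proves the first assertion.

Let $N_0\le s$ be the number of short states. By (2), all exits are at short states. If $k\ge1$, then $N_0-1$ transitions join two short states, and at least one joins a short state to a long state. If $k=0$, then $N_0=X=0$. In both cases
$$X\le(l-1)N_0\le l^k-1.$$
There are at least $l^k$ long final states. So $F\ge l^k$, and
$$\mu(L)\ge(l-1)(N_0+l^k)+l^k\ge X+l^{k+1}\ge(l+1)X.\qquad\square$$

*Proof of Theorem 3.* The queries asked on $L$ specify $L$. By Lemma 2, at least $\mu(L)-X$ of them are live.

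If $G_L$ is not full, Lemma 3 forces a dead query for every exit. Different exits require different queries, so the total is at least $\mu(L)$.

If $G_L$ is full, Lemma 4 gives $\mu(L)-X\ge\frac l{l+1}\mu(L)$. It also gives $X=0$ when $k=0$. Finally, it shows that $L$ is exceptional unless there are no dead strings, in which case again $X=0$. □

### 4.3 The Worst Case and the Exceptional Case

**Corollary 1.** *Algorithm 1 asks at most $((l-1)n+2)l^k+s$ CQs on every target of index $n$. For every $n\ge1$, every deterministic learner for k-Rev asks at least $((l-1)n+2)l^k$ CQs on the target $(\Sigma^n)^*$, which has index $n$.*

*Proof.* We always have $N\le nl^k+s$, and (R1) gives $F\le l^k+s$. The language $(\Sigma^n)^*$ satisfies $(*)$ and has no dead strings. For it, $N=nl^k+s$ and $F\ge l^k$. Apply Theorems 2 and 3. □

For comparison, the algorithm of [13] asks about all of $(S\cup S\Sigma)\Sigma^{\le k}$, where $S$ is prefix-closed and $|S|=n$. This set has
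$$n+((l-1)n+1)(l^k+s)=nl^{k+1}+l^k+s$$
elements. As $n$ grows, the best possible deterministic improvement in the worst case is thus a factor tending to $l/(l-1)$.

Next we show that no other learner could be optimal on all targets without exception.

**Proposition 2.** *Let $k=1$ and $\Sigma=\{a<b<c\}$. For every deterministic learner for k-Rev, there is another that asks fewer CQs on some target.*

*Proof.* Consider the languages
$$L_1=c\Sigma^*a\ \cup\ \{w\in a\Sigma^*\{b,c\}\mid bb\text{ occurs an odd number of times in }w\},$$
$$L_2=c\Sigma^*a\ \cup\ \{w\in b\Sigma^*\{b,c\}\mid ab\text{ occurs an odd number of times in }w\}.$$
For a nonempty live string, its last letter and any one tail determine the part of the union to which it belongs and, in the second part, its parity. So both languages satisfy $(*)$. Both answer $ca$ to the query $\lambda$. The dead strings are $b\Sigma^*$ for $L_1$ and $a\Sigma^*$ for $L_2$, so $X=1$ in both cases.

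Modify Algorithm 1 by postponing the letter $b$ at the initial state until all other work is done. If all answers up to then agree with $L_1$, output $L_1$. Otherwise resume the search. This learner asks $\mu(L_1)-1=\rho(L_1)$ queries on $L_1$.

To see that it is correct, suppose it stops early on a target $L$. Then $L\setminus b\Sigma^*=L_1$ and $C_L(\lambda)=ca$. Assume $bw\in L$. For some $u\in\{c,a,abba\}$ we have $ubw\in L_1$, so $(*)$ gives $\mathit{Tail}_L(b)=\mathit{Tail}_{L_1}(ub)$. This set contains one of $\lambda,a,b$. Thus $L$ has a word smaller than $ca$, a contradiction. Hence $L=L_1$.

Postponing $a$ instead gives a learner that asks $\rho(L_2)$ queries on $L_2$. In the argument above, take $u\in\{c,b,bab\}$ and note that $\mathit{Tail}_{L_2}(ua)$ contains one of $\lambda,b,c$.

By Lemma 2, a learner matching both counts asks no dead query on either target. Its two runs coincide until it first asks a string beginning with $a$ or $b$, which it must eventually do. That string is dead for one of the two targets. □

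## 5 Deterministic Learning versus Randomized Learning

In Lemma 2, the competing language is chosen after the queries are known. That argument does not apply to randomized learners, and in fact a different parameter governs their complexity. Let $I$ be the number of live strings of length $k$, and put
$$\beta(L)=X+F+I.$$

**Theorem 4.** *Let $0<\delta<1/2$.*

1. *On each nonempty target $L$, every learner for k-Rev with error $\delta$ asks in expectation at least*
$$(1-2\delta)\max\{X,F,I\}\ \ge\ (1-2\delta)\beta(L)/3$$
*CQs.*
2. *There is a learner for k-Rev with error $\delta$ that asks, on each nonempty target $L$, an expected number*
$$O\big(\beta(L)\,(k+1)\,l^2n^2\log(n/\delta)\big)$$
*of CQs. Its expected running time is polynomial in $n$, $l^{k+1}$ and $\log(1/\delta)$.*

*Proof of part 1.* Suppose $L^1,\dots,L^r$ are $k$-reversible languages different from $L$, and each query distinguishes at most one of them from $L$. Run the learner on $L$ and on $L^i$ with the same random choices. With probability at least $1-2\delta$ both runs are correct, and then the run on $L$ contains a query distinguishing $L^i$. Summing over $i$ gives the lower bound $(1-2\delta)r$.

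To obtain $r=F$, use the languages $L_g$ where $g$ is the indicator of one final state. To obtain $r=I$ when $k\ge1$, use the indicators of the $I$ transitions from short states to long states. Every word of $L$ ends in one final state and uses at most one of those transitions. So both families have the required property by Lemma 1. When $k=0$, we have $I=1\le F$.

If $G_L$ is not full, Lemma 3 gives a family with $r=X$. If it is full, then $X<F$ by Lemma 4. □

For part 2 we use the following version of Angluin's algorithm. Recall that an equivalence query either confirms a hypothesis or returns a string on which it is wrong.

**Theorem 5 (Rivest and Schapire [11]).** *A regular language of index $n$ can be learned with at most $n$ equivalence queries, each about a DFA with at most $n$ states, and $O(ln^2+n\log M)$ membership queries. Here $M\ge2$ bounds the lengths of the counterexamples. The time is polynomial in $n$, $l$ and $M$.*

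Replacing equivalence queries by random tests is a standard route to approximate learning [2]. We need exact identification, so our test must detect every wrong hypothesis with high probability.

### 5.1 The Algorithm

Let the target $L$ be nonempty, let the hypothesis $K$ be given by a complete DFA with $m$ states, and let $0<\eta\le1/4$. In Sections 5.1 and 5.2, states, exits, live strings, the strings $t_x$ and the numbers $N,F,X,I$ refer to $K$ unless stated otherwise.

To *check* a string $u$ is to ask $u$ and compare the answer with $C_K(u)$. If they differ, let $c$ be the smaller of the two, counting $\theta$ as largest. Then $uc$ lies in exactly one of $K$ and $L$, and so is a counterexample. To check a state $x$ is to check $t_x$.

When $K$ is nonempty and $k$-reversible, the test uses three ingredients.

**Gates.** A *gate* is a state $\langle u\rangle$ with $|u|\le k$, or a long state $y$ with $d(y)<l$. Every live string of length at most $k$ is a prefix of a live string of length $k$ or of a word of $K$ shorter than $k$. Together with (2), this bounds the number of gates by
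$$(k+1)(I+F)+X\le(k+1)\beta(K).$$

**The set $Y$.** Given letters $b_1,\dots,b_k$, put a long state $y$ into $Y$ if, for some $j\in\{0,\dots,k\}$,

- $\sigma(y)$ begins with $b_jb_{j-1}\cdots b_1$, and
- either $j=k$ or $|C_K(y)|\le j$.

Since $d(y)\le l$ for every long state, at most $F(1+l+\dots+l^j)\le2Fl^j$ long states satisfy $|C_K(y)|\le j$. For uniformly random letters, each $j<k$ therefore contributes at most $2F$ states in expectation. The value $j=k$ contributes at most $m$ states, since they all have the same window. Trying all choices of letters, we find and fix one with $|Y|\le2kF+m$.

**Trials.** Put $\varepsilon=1/(16lmN)$. A *walk* from a state repeats the following step. With probability $\varepsilon$ it stops. Otherwise it draws a uniformly random letter and follows the corresponding transition, stopping instead if that transition is undefined.

If the walk from $x$ traverses the string $z$ and stops at $y$, its *outcome* is $zC_K(y)$. This is a tail of $x$, and we denote its distribution by $D_x$. A *trial from $x$* draws $w$ from $D_x$ and checks the word $t_xw\in K$.

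**Algorithm 2.** Testing a hypothesis $K$. The test stops as soon as it finds a counterexample.

1. If $K=\emptyset$, check $\lambda$. Otherwise look for distinct states $x,y$ with the same window and a common tail $w$. If they exist, choose a tail $w'$ of exactly one of them, and check $t_xw$, $t_yw$, $t_xw'$ and $t_yw'$.
2. Check each final state and each live string of length $k$. For each exit $(x,a)$ in turn, check $t_x$ and $t_xa$.
3. Check all gates, all states of $Y$, and all successors of states of $Y$.
4. From each gate, perform $\lceil64ml^2\ln(1/\eta)\rceil$ independent trials.
5. Accept $K$.

### 5.2 Correctness and Termination

Each walk stops with probability one, and a correct hypothesis is always accepted. Since $L$ is nonempty and satisfies $(*)$, Step 1 finds a counterexample unless $K$ is nonempty and $k$-reversible. Assume from now on that it is both.

**Lemma 5.** *If $K\subseteq L$ and all checks of Steps 2 and 3 pass, then $K=L$.*

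*Proof.* Strings leading to the same state of $G_K$ have the same window and a common tail in $K$, hence in $L$. So they have the same tails in $L$. As all exits passed their checks, every string dead for $K$ is dead for $L$.

Call a state $y$ *wrong* if $C_L(t_y)\ne C_K(t_y)$. No checked state is wrong. In particular, a wrong state is not a gate, so it is long and has a $b$-predecessor for each letter $b$.

Suppose some word lies in $L\setminus K$. It leads to a non-final state $y_0$, and all strings leading to $y_0$ belong to $L$. Thus $y_0$ is wrong. As long as $j<k$ and $y_j$ is wrong, let $y_{j+1}$ be the $b_{j+1}$-predecessor of $y_j$. By induction, $\sigma(y_j)$ begins with $b_j\cdots b_1$.

Let $y_j$ be the last state constructed. If it is wrong, then $j=k$. So $y_j\in Y$ and it was checked, a contradiction.

If it is not wrong, then $j\ge1$. The path of length $j$ from $y_j$ to $y_0$ gives
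$$|C_K(y_j)|=|C_L(t_{y_j})|\le j.$$
So $y_j\in Y$, and its wrong successor $y_{j-1}$ was checked. This is again a contradiction. □

For the case $K\not\subseteq L$, we first show that the walks reach every state. The proof is an energy estimate of the kind used for electrical networks [6].

**Lemma 6.** *Fix a state $x$, and let $h(y)$ be the probability that the walk from $y$ visits $x$. Then*
$$H:=\sum_{y\text{ gate}}h(y)\ \ge\ \frac1{16lm}.$$

*Proof.* As $h(x)=1$, we may assume that $x$ is not a gate, and hence is long. Below, $y$ ranges over long states, and $h(y\cdot a)$ means $0$ when $(y,a)$ is an exit. Define
$$\Delta(y)=l\,h(y)-\sum_a h(y\cdot a).$$
For $y\ne x$ we have $l\,h(y)=(1-\varepsilon)\sum_ah(y\cdot a)$, so $-\varepsilon l\le\Delta(y)\le0$. Also
$$\sum_y\Delta(y)=\sum_y(l-d(y))h(y)\le lH.$$
It follows that $\Delta(x)\le lH+\varepsilon lN=lH+\frac1{16m}$. Using $d(y)\le l$, we get
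$$\begin{aligned}
\sum_{y,a}\big(h(y)-h(y\cdot a)\big)^2
&=\sum_y(l+d(y))h(y)^2-2\sum_{y,a}h(y)h(y\cdot a)\\
&\le2\sum_yh(y)\Delta(y)\ \le\ 2\Delta(x).
\end{aligned}$$

Write $x=\langle uv\rangle$ with $|v|=k$. The string $u$ can be replaced by one shorter than $m$ with the same tails, so $|t_x|<m+k$. After its first $k$ letters, the run of $t_x$ is at a gate $y_0$. It then reaches $x$ through fewer than $m$ distinct transitions between long states. The Cauchy–Schwarz inequality along this path gives
$$(1-h(y_0))^2\le2m\Delta(x)\le2mlH+\tfrac18.$$
If $h(y_0)\ge1/2$, then $H\ge1/2$. Otherwise the left side exceeds $1/4$, and so $H\ge1/(16lm)$. □

The next proof uses a majority argument, as in linearity testing [5].

**Lemma 7.** *If $K\not\subseteq L$ and all checks of Step 2 pass, then Step 4 finds a counterexample with probability at least $1-\eta$.*

*Proof.* Call a live string $u$ *good* if $D_{\langle u\rangle}(\mathit{Tail}_L(u))>1/2$, and *bad* otherwise. Two good strings leading to the same state have a common tail in $L$. By $(*)$, they have the same tails in $L$.

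We claim that at least one of the following holds:

1) $\lambda$ is bad;

2) there is a transition $(x,a)$ such that, for every $u$ leading to $x$, one of $u$ and $ua$ is bad.

Suppose neither holds. Let $u$ be good and $ua$ live. There is a string $u'$ leading to $\langle u\rangle$ such that both $u'$ and $u'a$ are good. Then $\mathit{Tail}_L(u)=\mathit{Tail}_L(u')$, so $\mathit{Tail}_L(ua)=\mathit{Tail}_L(u'a)$, and $ua$ is good. By induction, all live strings are good.

Now let $w\in K$ lead to the final state $x$. Then $\mathit{Tail}_L(w)=\mathit{Tail}_L(t_x)$, and this set contains $\lambda$ by Step 2. Hence $K\subseteq L$. This contradiction proves the claim.

During a trial from $y$, call $t_y$ followed by the letters traversed so far the *current string*. Condition on the history up to the first time that the current string is bad, and let $u$ be that string. The rest of the tested word has distribution $D_{\langle u\rangle}$. The word therefore lies outside $L$ with probability at least $1/2$.

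In case 1, the trial from the gate $\langle\lambda\rangle$ finds a counterexample with probability at least $1/2$. In case 2, the walk from a gate $y$ uses $(x,a)$ with probability at least $h(y)(1-\varepsilon)/l$. Its trial thus finds a counterexample with probability at least $h(y)/(4l)$.

By Lemma 6, in both cases these probabilities sum over the gates to at least $1/(64ml^2)$. One independent trial from each gate therefore finds nothing with probability at most $\exp(-1/(64ml^2))$. The repetitions in Step 4 reduce this to at most $\eta$. □

The learner for part 2 of Theorem 4 first asks $\lambda$ to detect the empty target. It then runs the algorithm of Theorem 5, answering the $i$-th equivalence query by Algorithm 2 with $\eta=\delta/(i(i+1))$. Every counterexample returned is genuine, so there are at most $n$ tests. By Lemmas 5 and 7, a wrong hypothesis is accepted with probability at most $\sum_i\delta/(i(i+1))\le\delta$.

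### 5.3 Time Analysis and Query Complexity

We must bound the cost in terms of $\beta(L)$, although $\beta(K)$ might be much larger.

If a state $x$ of $G_K$ passes its check, then $t_x$ leads in $G_L$ to a state with the same key. By Proposition 1, distinct states of $G_K$ have distinct keys. Hence the final states, live strings of length $k$ and exits that pass Step 2 correspond injectively to objects of the same kind for $L$. Step 2 therefore ends within $2(\beta(L)+1)$ queries. If all its checks pass, then $\beta(K)\le\beta(L)$.

Step 1 costs at most four queries. Step 3 costs at most $(k+1)\beta(L)+(l+1)(2k\beta(L)+m)$, and Step 4 costs $O((k+1)\beta(L)\,ml^2\log(1/\eta))$. There are at most $n$ tests, each with $m\le n$. Together they stay within the bound of Theorem 4.

A walk has expected length at most $1/\varepsilon$. So the expected total time of the tests, and with it the expected length of the longest counterexample, is polynomial in $n$, $l^{k+1}$ and $\log(1/\delta)$. By Jensen's inequality,
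$$\mathbb E\log M=O\big((k+1)\log l+\log(n/\delta)\big).$$
The membership queries of Theorem 5 thus also fit within the stated bound. Walk lengths have geometric tails, so every fixed moment of $M$ is polynomially bounded in the same parameters. This gives the bound on the expected running time and completes the proof of Theorem 4. □

### 5.4 Separating Examples

Fix a letter $a$ and an error bound $0<\delta<1/2$.

**Corollary 2.** *Let $k\ge1$ and $L=a^k\Sigma^*\cap\Sigma^*a^k$. Every deterministic learner for k-Rev asks at least $(l-1)(l^k+k)+2$ CQs on $L$. The randomized learner of Theorem 4 asks $O(k^4l^3\log(k/\delta))$ in expectation.*

*Proof.* The tails of a live string depend only on its window, so $L$ is $k$-reversible. It is not exceptional, because all its words end in $a$. We have $n\le2k+2$, $N=l^k+k$, $F=I=1$ and $X=(l-1)k$. Apply Theorems 3 and 4. □

No such saving is possible in the worst case.

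**Corollary 3.** *For each $n\ge k+3$, there is a finite $k$-reversible language of index at most $n$ on which every learner for k-Rev with error $\delta$ asks in expectation at least*
$$(1-2\delta)(l-1)l^k\left\lfloor\frac{n-2}{k+1}\right\rfloor$$
*CQs.*

*Proof.* Let $r=\lfloor(n-2)/(k+1)\rfloor$ and $L=(\Sigma^ka)^r$. Its index is $r(k+1)+2$. Live strings with a common tail have the same length, and hence the same tails, so $L$ is $k$-reversible. Before each of the $r$ prescribed letters, $G_L$ has $l^k$ states with $l-1$ exits each. Apply part 1 of Theorem 4. □

## 6 Concluding Remarks

For every non-exceptional $k$-reversible target, the least number of CQs that a deterministic learner for the class can ask is exactly $(l-1)N+F+1$. One algorithm attains this number on all such targets at once. On exceptional targets it is within a factor $1+1/l$ of optimal.

For randomized learners with fixed error below $1/2$, the number $X+F+I$ plays the same role up to a factor polynomial in $n$, $k$ and $l$. They can save exponentially many queries on particular targets. In the worst case, for $n\ge k+3$, they save at most a factor $O(k+1)$.

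We leave open whether that factor can be attained, and how far the polynomial gap in Theorem 4 can be reduced. It would also be interesting to know the exact deterministic complexity when the index of the target is given in advance.

## References

1. Angluin, D.: Inference of reversible languages. Journal of the ACM **29**(3) (1982) 741–765
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
3. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing **12** (1994) 337–358
4. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: Proc. ICGI 2006. LNAI 4201, Springer (2006) 281–292
5. Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. Journal of Computer and System Sciences **47**(3) (1993) 549–595
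6. Doyle, P.G., Snell, J.L.: Random Walks and Electric Networks. Mathematical Association of America (1984)
7. Goldman, S.A., Kearns, M.J.: On the complexity of teaching. Journal of Computer and System Sciences **50**(1) (1995) 20–31
8. Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: Proc. ICGI 2023. PMLR 217 (2023) 157–180
9. McCabe, T.J.: A complexity measure. IEEE Transactions on Software Engineering **SE-2**(4) (1976) 308–320
10. Mitrana, V., Tîrnăucă, C.: New bounds for the query complexity of an algorithm that learns DFAs with correction and equivalence queries. Acta Informatica **48**(1) (2011) 43–50
11. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Information and Computation **103**(2) (1993) 299–347
12. Stallings, J.R.: Topology of finite graphs. Inventiones Mathematicae **71** (1983) 551–565
13. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning *k*-reversible languages and pattern languages with correction queries. In: Proc. ALT 2007. LNAI 4754, Springer (2007) 272–284
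14. Tîrnăucă, C., Kobayashi, S.: A characterization of the language classes learnable with correction queries. In: Proc. TAMC 2007. LNCS 4484, Springer (2007) 398–407
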